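# A Near-Logarithmic Threshold for Adversarial Streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming PCA, an algorithm reads vectors in $\mathbb R^d$ once, in arbitrary order, and estimates the top eigenvector of their covariance. Price and Xun asked how large the spectral ratio $R=\lambda_1/\lambda_2$ must be for $\tilde O(d)$ space to suffice. The best algorithm known to us needs $R=\Omega(\log^2 d)$, while the known lower bounds allow constant accuracy at a large constant ratio. We show that the threshold is $(\log d)^{1+o(1)}$. Above it, a new algorithm uses $\tilde O(d)$ space and has squared-sine error $\tilde O(1/R^2)$, improving on $\tilde O(1/R)$. For $R=o(\log d/\log\log d)$, even constant correlation requires $d^{2-o(1)}$ bits.

## 1 Introduction

Principal component analysis (PCA) is often applied to data that can be read only once. Storing the covariance takes about $d^2$ numbers, although the answer takes only $d$. The order of the data may also be far from random, so guarantees for independent samples need not apply.

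Price and Xun (2024) showed that near-linear space suffices in any order if the top eigenvalue dominates. On $n$ rows, their variant of Oja's algorithm has error $O(\log d/R)$ once $R=\Omega(\log n\log d)$. Kacham and Woodruff (2024) reduced the requirement to $R=\Omega(\log^2d)$. Price and Xun also proved that error below $c/R^2$ requires $\Omega(d^2/R^3)$ bits when $d\ge\mathrm{poly}(R)$.

However, two gaps remain. The ratio needed for constant accuracy could be anywhere from a constant to $\log^2d$. The best accuracy could be anywhere from $1/R^2$ to $\log d/R$.

We close the first gap up to a factor $(\log d)^{o(1)}$ and the second up to a factor $(\log d)^{1+o(1)}$ (Theorems 2 and 3). The algorithm's analysis loosely parallels an idea that Jiang, Li and Xue (2024) used for reverse experience replay: expand a mirrored matrix product into ordered words, control the words through their end factors, and reduce what remains to counting positions. We work with words whose letters are whole blocks of the stream. The end factors control the noise (Lemma 1), and a count over block scales finds a word that amplifies the top eigenvector (Lemma 2). The lower bound is a separate geometric argument.

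## 2 Preliminaries

**Streaming PCA.** The rows $x_1,\dots,x_n\in\mathbb R^d$ have integer entries of absolute value at most $2^b$. The algorithm knows $n$ and $b$, and the stream is fixed before its coins are tossed. Space is the number of bits kept between rows, and the output is a function of the final state.

Let $\Sigma=\sum_tx_tx_t^\top$ have top eigenvalues $\lambda_1\ge\lambda_2>0$ and top unit eigenvector $v$. Put $R=\lambda_1/\lambda_2$ and $Q=\mathrm I-vv^\top$. The error of a unit vector $\hat v$ is $\|Q\hat v\|^2$. All statements are for sufficiently large $d$.

**Oja's Algorithm and Block Power Iteration.** Oja's algorithm (Oja, 1982) applies $\prod_t(\mathrm I+\eta x_tx_t^\top)$ to a random vector. Block power iteration instead applies the covariances of consecutive blocks (Mitliagkas et al., 2013; Hardt and Price, 2014). Kacham and Woodruff (2024) gave a stream with $R=\Theta(\log d/\log\log d)$ on which Oja's algorithm fails for every fixed step size. Our lower bound applies to all algorithms.

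**Ordered Products in Reverse Replay.** Reverse replay leads to Oja's product with $-\eta$ in place of $\eta$. Jain et al. (2021) bounded each word of its expansion by its first and last factors. Jiang et al. (2024) then counted the words according to those factors. We also expand into words but use none of their inequalities. Their sums alternate in sign, whereas all our terms are positive semidefinite.

### 2.1 Problem Setups for Adversarial Streams

**Assumption 1.** The rows are scaled so that $\lambda_2\le1$, and each row under consideration has $\|x\|^2\le2$.

Section 4 removes this assumption. For a set $J$ of rows, write $\Sigma_J=\sum_{t\in J}x_tx_t^\top$, and call $\mu(J)=v^\top\Sigma_Jv$ its *mass*.

**Remark 1.** If $X$ lists the rows of $J$, then $\|Xv\|^2=\mu(J)$ and $\|XQ\|\le1$. Hence
$$\|Q\Sigma_JQ\|\le1,\qquad \|Q\Sigma_Jv\|\le\sqrt{\mu(J)},\qquad \|\Sigma_J\|\le\mu(J)+1,\qquad \operatorname{tr}\Sigma_J\le\mu(J)+d.$$
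These bounds use only $\lambda_2\le1$.

**Definition 1 (Parameters).** Let $L=\lceil\log_2 2d\rceil$, $g=\lceil\sqrt{\log_2L}\rceil$ and $B=4^g$. For a large absolute constant $c_1$, set
$$\mu_0=\lceil c_1B^42^gL\log L\rceil=L\cdot2^{O(\sqrt{\log L})},\qquad \Theta_q=L^7\,4^{\lceil L/q\rceil}.$$

**Definition 2 (Alignment).** For $C\succeq0$, let
$$\gamma(C)=\min\{(v+z)^\top C(v+z):\ z\perp v,\ \|z\|\le4/\sqrt{\mu_0}\},\qquad \kappa(C)=\frac{\operatorname{tr}C}{\gamma(C)},$$
with $\kappa(C)=\infty$ if $\gamma(C)=0$.

The function $\gamma$ is monotone in the semidefinite order. We start from $\kappa(\mathrm I)=d$ and aim to make $\kappa$ polylogarithmic.

**Definition 3 (Ticks and blocks).** Cut the stream into *ticks*, closing each as soon as its squared row norms sum to at least $1$. A tick has mass less than $3$. A *segment* is a run of complete ticks of total mass at most $\mu_0$. It has at most $d+\mu_0\le2^L$ ticks, which we number from $0$.

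For $0\le\ell\le L$, let $\mathcal D_\ell$ partition $\{0,\dots,2^L-1\}$ into consecutive *blocks* of length $2^\ell$. Ticks beyond the end of the segment are empty. We write ${<}I$ and ${>}I$ for the ticks before and after a block $I$.

## 3 Methodology

### 3.1 Motivation

The words in Oja's product can cancel each other. Price and Xun control this cancellation with $\eta=O(1/\log n)$, so amplifying $v$ by a factor $d$ takes mass of order $\log n\log d$. Block power iteration needs only mass $O(\log d)$ if each block has a large constant mass. But the correct block boundaries depend on the unknown $v$.

We therefore sum mirrored words over many choices of boundaries at once. Fix a segment with row matrix $X$, and let $G=XX^\top$. Let $P_J$ be the coordinate projection onto the rows in the ticks $J$.

**Definition 4 (Moves).** A *move* is a triple $\sigma=(\text{type},i,c)$. Its type is *write* or *read*, and its integers satisfy $0\le i<g$, $c\ge0$ and
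$$\ell(\sigma):=(c+1)B^i-1\le L.$$
There are at most $4(L+1)$ moves. For $I\in\mathcal D_{\ell(\sigma)}$, put
$$K_{\sigma,I}=P_{>I}\,G\,P_I\quad\text{(write)},\qquad K_{\sigma,I}=P_I\,G\,P_{<I}\quad\text{(read)}.$$

Let $\delta(c,c')$ be the least $r\ge0$ with $\lfloor c/B^r\rfloor=\lfloor c'/B^r\rfloor$. This is a metric. Put $\pi(\sigma,\sigma')=\frac14(4B)^{-\delta(c,c')}$ if the two moves have the same $i$, and $\pi(\sigma,\sigma')=0$ otherwise. Then
$$\sum_{\sigma'}\pi(\sigma,\sigma')\le\tfrac12\sum_{r\ge0}B^r(4B)^{-r}<1.\tag{1}$$

Fix a nonzero $C\succeq0$ and a power of two $q\in[2,2L)$. Let $\eta=1/(4c_0q)\le1/32$, where $c_0$ is the constant of Fact 1 in Appendix E. Define
$$M^0_\sigma=XCX^\top,\qquad \hat M^j_\sigma=\sum_{\sigma'}\pi(\sigma,\sigma')M^j_{\sigma'},\qquad M^{j+1}_\sigma=\eta^2\sum_IK_{\sigma,I}\hat M^j_\sigma K_{\sigma,I}^\top,\tag{2}$$
$$M=\sum_{j=0}^{\mu_0}\sum_\sigma M^j_\sigma,\qquad C^+=\sum_{\ell=0}^L\sum_{I\in\mathcal D_\ell}X^\top P_IMP_IX.\tag{3}$$

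A *word* of length $r$ consists of moves $\sigma_0,\dots,\sigma_r$ and blocks $I_j\in\mathcal D_{\ell(\sigma_j)}$ for $1\le j\le r$. Its *weight* is $\prod_{j=1}^r\pi(\sigma_j,\sigma_{j-1})$. Write $K_{\sigma_j,I_j}=P_{A'_j}GP_{A_j}$. The word's *intervals* are
$$J_0=A_1,\qquad J_j=A'_j\cap A_{j+1}\ \ (0<j<r),\qquad J_r=A'_r.$$
Unrolling (2) expresses $M$ as a sum of positive semidefinite terms. A word of length $1\le r\le\mu_0$ contributes
$$\eta^{2r}\cdot\text{weight}\cdot\Gamma C\Gamma^\top,\qquad \Gamma=P_{J_r}X\,\Sigma_{J_{r-1}}\cdots\Sigma_{J_0}.\tag{4}$$

**Theorem 1.** Under Assumption 1, the following hold for every segment.

(a) If $\operatorname{tr}M\ge\frac14\Theta_q\operatorname{tr}C$, then $\kappa(C^+)\le\Theta_q$.

(b) If $\kappa(C)\le\Theta_{q/2}$ and the segment has mass at least $\mu_0-3$, then $\operatorname{tr}M\ge4\Theta_q\operatorname{tr}C$.

*Proof Sketch.* By Lemma 1, recursion (2) contracts when the $v$-component of the rows is removed. A large trace must therefore come from $v$, which gives (a). Lemmas 2 and 3 show that one term of (4) already gives (b). The full proof is in Appendix B. ∎

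Thus a trace test tells us when to replace $C$ by $C^+$ and double $q$. Each round roughly halves our bound on $\log\kappa$ and consumes mass at most $\mu_0$.

### 3.2 Weakening the Requirement $R\gtrsim\log^2d$ by Counting Words

The first lemma bounds the noise carried by the outermost factors. Below, $\|\cdot\|_p$ is the Schatten $p$-norm and $p=q/(q-1)$.

**Lemma 1.** Replace $G$ in Definition 4 by a matrix $H$ with $\|H\|\le1$, and call the resulting operators $K^H_{\sigma,I}$. For every move $\sigma$ and every $A\succeq0$,
$$\Big\|\sum_IK^H_{\sigma,I}A(K^H_{\sigma,I})^\top\Big\|_p\le(2c_0q)^2\|A\|_p.$$

The bound does not depend on the number of blocks. We can therefore sum over block positions for free, and pay only for block scales through $\pi$. The next lemma shows that some inexpensive sequence of scales fits the stream.

**Lemma 2.** Let $m=8(4B)^4/\eta$. If the segment has mass at least $\mu_0-3$, then there is a word of length $r\le\mu_0$ with
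$$4^r\ge4\Theta_q\Theta_{q/2},\qquad \text{weight}\ge\big(4(4B)^8\big)^{-r},\qquad \min_j\mu(J_j)\ge m,\qquad \mu(J_0)\ge\mu_0/4.$$

*Sketch of Proof.* Cut the segment into pieces of mass about $m$ and record their dyadic scales. Neighbouring scales differ, as in the stepping-up argument of Erdős, Hajnal and Rado (1965). A rise permits a write move and a fall permits a read move. Counting changes of base-$B$ digits gives a resolution at which there are many changes and most of them are small. ∎

**Lemma 3.** If $\mu(J_j)\ge16$ for $0\le j\le r$, then $\Sigma_{J_0}\cdots\Sigma_{J_r}v=\beta(v+z)$, where
$$z\perp v,\qquad \|z\|\le\frac{2}{\sqrt{\mu(J_0)}},\qquad \beta\ge\prod_{j=0}^r\frac{\mu(J_j)}2.$$

Appendix A proves the three lemmas.

## 4 Space Complexity of Adversarial Streaming PCA

The matrices in (2) are too large to store, so we keep random factors of them. Let $w$ be the least power of four above $L^{23}$. Each symbol $Z$ below is an independent $w\times w$ matrix with independent uniform entries $\pm w^{-1/2}$. Given $W\in\mathbb R^{d\times w}$, define
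$$F^0_\sigma=XWZ_{0,\sigma},\qquad \hat F^j_\sigma=\sum_{\sigma'}\sqrt{\pi(\sigma,\sigma')}\,F^j_{\sigma'},\qquad F^{j+1}_\sigma=\eta\sum_IK_{\sigma,I}\hat F^j_\sigma Z_{j+1,\sigma,I},\tag{5}$$
$$F=\sum_{j=0}^{\mu_0}\sum_\sigma F^j_\sigma,\qquad W^+=\sum_{\ell=0}^L\sum_{I\in\mathcal D_\ell}X^\top P_IF\,Z_{\ell,I}.\tag{6}$$
Appendix C.2 shows how to maintain $\|F\|_F^2$ and $W^+$ in $\tilde O(d)$ space.

> **Algorithm 1: Multiscale block iteration**
>
> Let $T=nd4^b$. For each power of four $\lambda\in[1/T,4T]$, run a copy of steps 1–4 on the rows divided by $\sqrt\lambda$.
>
> 1. Draw $W\in\{\pm w^{-1/2}\}^{d\times w}$ uniformly.
> 2. For $q=2,4,\dots,2^{\lceil\log_2L\rceil}$, start a new segment and maintain (5)–(6) with fresh matrices $Z$. End the round after the first tick at which $\|F\|_F^2\ge\Theta_q\|W\|_F^2$, and set $W\leftarrow W^+$. Abandon the copy if a round exceeds $2^L$ ticks.
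> 3. If a row with $\|x\|^2>2$ arrives during step 2, set $W\leftarrow x$ and go to step 4 without consuming that row.
> 4. Let $\tau$ be the number of rows consumed. Keep $W$, and accumulate $\Sigma_{>\tau}W$ over the remaining rows.
>
> At the end, return to the original scale and consider the copies that reached step 4.
>
> 5. For each copy, let $U$ be an orthonormal basis of the range of $W$, and form $Y=\Sigma_{>\tau}U$.
> 6. Let $\hat\lambda$ be the maximum of $\|\Sigma_{>\tau}u\|^2/(u^\top\Sigma_{>\tau}u)$ over all copies and all $u$ in their ranges, with $0/0=0$.
> 7. Among copies with $\|Y\|\ge\hat\lambda/\sqrt{\mu_0}$, choose one with the least $\tau$. Return a top left singular vector of its $Y$.

The sketch is a tensor-train random projection, and its analysis follows the usual composition argument (Ahle et al., 2020; Rakhshan and Rabusseau, 2020).

**Lemma 4 (Sketch accuracy).** Assign each matrix $Z_e$ a depth in $\{1,\dots,h\}$. Let $\Psi=\sum A_{e_1\dots e_r}Z_{e_1}\cdots Z_{e_r}$, where the coefficients $A$ are deterministic matrices and the depths strictly increase along each product. For $0<\epsilon<1$, with probability at least $1-4h\exp(-cw\epsilon^2/h^2)$,
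$$\big|\,\|\Psi\|_F^2-\mathbb E\|\Psi\|_F^2\,\big|\le\epsilon\,\mathbb E\|\Psi\|_F^2.$$

**Theorem 2 (Upper bound).** There is $R_0=\log d\cdot2^{O(\sqrt{\log\log d})}$ with the following property. Algorithm 1 uses $d\cdot\mathrm{poly}(\log d,\log n,b)$ bits. On every stream with $R\ge R_0$, with probability at least $1-1/d$, its output satisfies
$$\|Q\hat v\|^2\le R_0/R^2.$$

*Sketch of Proof.* For the correct $\lambda$, Theorem 1 makes $\kappa$ polylogarithmic after mass $O(\mu_0\log L)$. The range of $W$ then overlaps $v$. The rest of the stream performs one long power step. Appendix C gives the full proof. ∎

The lower bound rests on an estimate for random sections of the sphere. Let $\nu$ and $\nu_V$ be the uniform probability measures on the unit spheres of $\mathbb R^d$ and of a subspace $V$.

**Lemma 5 (Random sections).** Let $V$ be a uniformly random subspace of dimension $a$, where $16\le a\le d$. For every measurable subset $A$ of the sphere and every integer $1\le t\le a/4$,
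$$\big(\mathbb E\,\nu_V(A)^t\big)^{1/t}\le(8d/a)^{t/4}\,\nu(A)^{a/(2d)}.$$

**Theorem 3 (Lower bound).** There are absolute constants $c,c'>0$ such that the following holds for $2\le R\le c\log d/\log\log d$. Suppose that, on every stream with ratio at least $R$, an algorithm returns a unit vector with $\langle\hat v,v\rangle^2\ge0.01$ with probability at least $1/2$. Then it uses at least $d^2R^{-c'R}$ bits. This holds already for $n=O(Rd)$ and $b=O(\log d)$.

*Sketch of Proof.* The stream presents $O(R)$ random subspaces through $v$. By Lemma 5, each can multiply the information that a small memory has about $v$ by only $O(R)$. Appendix D gives the full proof. ∎

Estimates related to Lemma 5 appear in Klartag and Regev (2011) and Dann et al. (2016). Dagan et al. (2019) used random subspaces for streaming lower bounds. Simchowitz et al. (2018) used geometric growth of information for PCA query lower bounds.

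**Comparison with Earlier Bounds.** The table concerns space $\tilde O(d)$.

| | Earlier work | This paper |
|---|---|---|
| Sufficient ratio | $O(\log^2d)$ | $(\log d)^{1+o(1)}$ |
| Necessary ratio for constant accuracy | a constant | $\Omega(\log d/\log\log d)$ |
| Error attained | $O(\log d/R)$ | $(\log d)^{1+o(1)}/R^2$ |

## 5 Conclusion

The spectral ratio at which one-pass PCA becomes possible in near-linear space is $(\log d)^{1+o(1)}$. In particular, every constant ratio requires $\Omega(d^2)$ bits. Above the threshold, our error is within $(\log d)^{1+o(1)}$ of the Price–Xun lower bound wherever that bound excludes near-linear space.

We have not determined the lower-order factor in the threshold, which lies between $1/\log\log d$ and $2^{O(\sqrt{\log\log d})}$. The power of $\log d$ in our space bound is large and has not been optimized.

## References

- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
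- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- S. Dann, G. Paouris, P. Pivovarov. Bounding marginal densities via affine isoperimetry. *Proc. London Math. Soc.*, 2016.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.
- P. Erdős, A. Hajnal, R. Rado. Partition relations for cardinal numbers. *Acta Math. Acad. Sci. Hungar.*, 1965.
- I. Gohberg, M. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.
- M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
- P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli. Streaming linear system identification with reverse experience replay. *NeurIPS*, 2021.
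- N. Jiang, J. Li, Y. Xue. A tighter convergence proof of reverse experience replay. *RLC*, 2024.
- P. Kacham, D. Woodruff. Approximating the top eigenvector in random order streams. *NeurIPS*, 2024.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- I. Mitliagkas, C. Caramanis, P. Jain. Memory limited, streaming PCA. *NeurIPS*, 2013.
- E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 1982.
- E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. *FOCS*, 2024.
- B. Rakhshan, G. Rabusseau. Tensorized random projections. *AISTATS*, 2020.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

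## A Proofs for the Word Count

### A.1 Proof of Lemma 1

With respect to $\mathcal D_{\ell(\sigma)}$, let $\mathrm{Diag}$ keep the diagonal blocks of a matrix and $\mathrm{Low}$ keep its strictly lower blocks. Multiplication on either side by a block-diagonal matrix commutes with $\mathrm{Low}$.

For a write move, the sum equals $\mathrm{Low}(H)\,\mathrm{Diag}(A)\,\mathrm{Low}(H)^\top$. Put $D=\mathrm{Diag}(A)^{1/2}$. By Fact 1, the $p$-norm of the sum is
$$\|\mathrm{Low}(HD)\|_{2p}^2\le(2c_0p)^2\|\mathrm{Diag}(A)\|_p\le(2c_0q)^2\|A\|_p,$$
since $p\le2\le q$.

For a read move, the sum equals $\mathrm{Diag}\big(\mathrm{Low}(H)A\,\mathrm{Low}(H)^\top\big)$. It is block diagonal and positive semidefinite. By duality, its $p$-norm is its trace against $D^2$ for some block-diagonal $D\succeq0$ with $\|D\|_{2q}=1$. By Hölder's inequality and Fact 1, that trace is
$$\|\mathrm{Low}(DH)A^{1/2}\|_2^2\le\|\mathrm{Low}(DH)\|_{2q}^2\,\|A\|_p\le(2c_0q)^2\|A\|_p.\qquad∎$$

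### A.2 Proof of Lemma 2

**Pieces.** Let $N=2^g\lceil\log_2(4\Theta_q\Theta_{q/2})\rceil$. We have $N=O(2^g(L/q+\log L))$, $m=O(B^4q)$ and $q<2L$. A sufficiently large $c_1$ therefore ensures
$$(N+2)(m+3)\le\mu_0/2-6.$$
Let $t_0$ be the first tick with $\mu([0,t_0])\ge\mu_0/2$. Let $t_j$ be the first tick with $\mu((t_{j-1},t_j])\ge m$. Each tick has mass less than $3$, so $t_0,\dots,t_{N+2}$ all lie in the segment.

Let $h_j\in[1,L]$ be the least $\ell$ for which $t_{j-1}$ and $t_j$ share a block of $\mathcal D_\ell$. Then $h_j\ne h_{j+1}$, because equality would put $t_j$ in both halves of one block.

**Choice of resolution.** Define
$$\mathcal C_i=\{1\le j\le N:\ \lfloor h_j/B^i\rfloor\ne\lfloor h_{j+1}/B^i\rfloor\}.$$
Then $|\mathcal C_0|=N$. Also $\mathcal C_i$ is empty for $i\ge g$, since $B^g>L$. Choose $i<g$ to maximize $2^i|\mathcal C_i|$, and put $y_j=\lfloor h_j/B^i\rfloor$. Maximality gives
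$$|\mathcal C_i|\ge2^{1-g}N,\qquad \sum_{j=1}^N\delta(y_j,y_{j+1})=\sum_{i'\ge i}|\mathcal C_{i'}|\le2|\mathcal C_i|.\tag{7}$$

Split $\mathcal C_i$ into four classes according to the parity of $j$ and the sign of $y_{j+1}-y_j$. Let $j_1<\dots<j_r$ be a largest class. Then $j_{s+1}\ge j_s+2$ and $r\ge|\mathcal C_i|/4$. Hence $4^r\ge2^{N2^{-g}}\ge4\Theta_q\Theta_{q/2}$.

In both cases below, $I_s$ is the block of $\mathcal D_{\ell(\sigma_s)}$ that contains $t_{j_s}$.

**Falling class.** Take $\sigma_s=(\text{read},i,y_{j_s+1})$. Its level lies in $[h_{j_s+1},h_{j_s})$. Thus $I_s$ contains $[t_{j_s},t_{j_s+1}]$ and starts after $t_{j_s-1}$.

For $s<r$, the interval $I_s\cap({<}I_{s+1})$ therefore contains $[t_{j_s},t_{j_s+1}]$. The last interval $I_r$ contains $[t_{j_r},t_{j_r+1}]$. The first interval ${<}I_1$ contains $[0,t_0]$. All the mass conditions hold.

**Rising class.** Take $\sigma_s=(\text{write},i,y_{j_s})$. Its level lies in $[h_{j_s},h_{j_s+1})$. Thus $I_s$ contains $[t_{j_s-1},t_{j_s}]$ and ends before $t_{j_s+1}$.

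The interval $({>}I_s)\cap I_{s+1}$ contains $[t_{j_{s+1}-1},t_{j_{s+1}}]$. The last interval ${>}I_r$ contains $[t_{j_r+1},t_{j_r+2}]$. The first interval $I_1$ also has mass at least $m$.

If $\mu(I_1)\ge\mu_0/4$, all the mass conditions hold. Otherwise $\mu({<}I_1)\ge\mu_0/4$. In that case prepend the move $(\text{read},i,y_{j_1})$ with block $I_1$. This adds the first interval ${<}I_1$ and leaves the other intervals unchanged.

**Weight.** Let $\sigma_0$ equal the first move. Apart from repetitions, the third coordinates of the moves form a subsequence of $(y_j)$. By (7) and the triangle inequality, their consecutive distances sum to at most $8r$. The word has length $r'\in\{r,r+1\}$, with $r'\le N+1\le\mu_0$. Its weight is at least $4^{-r'}(4B)^{-8r'}$. ∎

### A.3 Proof of Lemma 3

Let $z\perp v$, $\|z\|\le1$ and $\mu=\mu(J)\ge16$. Remark 1 gives
$$v^\top\Sigma_J(v+z)\ge\mu-\sqrt\mu\ge\tfrac34\mu,\qquad \|Q\Sigma_J(v+z)\|\le\sqrt\mu+1\le\tfrac54\sqrt\mu.$$
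So $\Sigma_J(v+z)=\beta(v+z')$ with $\beta\ge\mu/2$, $z'\perp v$ and $\|z'\|\le2/\sqrt\mu\le1$. Apply this to $J_r,\dots,J_0$ in turn. ∎

## B Proof of Theorem 1

**Part (a).** For $j<\mu_0$, consider the matrices
$$\sum_IX^\top P_I\hat M^j_\sigma P_IX\quad(\sigma\text{ a write move}),\qquad X^\top P_{<I}\hat M^j_\sigma P_{<I}X\quad(\sigma\text{ a read move}),$$
where $I$ ranges over $\mathcal D_{\ell(\sigma)}$. Choose $C_*$ among them to maximize $S=v^\top C_*v$.

We have $\hat M^j_\sigma\preceq M$, and each prefix ${<}I$ is a disjoint union of at most $L$ dyadic blocks. This is the Rademacher–Menshov decomposition, which Price and Xun also use. Cauchy–Schwarz and (3) give
$$C_*\preceq L\,C^+.\tag{8}$$

Write $G=(Xv)(Xv)^\top+H$, where $H=XQX^\top$ and $\|H\|\le1$. This splits each $K_{\sigma,I}$ into a signal part $K'$ and a noise part $K^H$. For $A\succeq0$,
$$KAK^\top\preceq2K'AK'^\top+2K^HA(K^H)^\top.$$

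For $K=P_{J'}GP_J$, the signal term has trace
$$\operatorname{tr}(K'\hat M^j_\sigma K'^\top)=\mu(J')\,v^\top X^\top P_J\hat M^j_\sigma P_JXv.$$
Its sum over $I$ is at most $\mu_0S$. For a write move, this follows from $\mu({>}I)\le\mu_0$. For a read move, it follows from $\sum_I\mu(I)\le\mu_0$. Lemma 1, inequality (1) and the choice of $\eta$ now give
$$\|M^{j+1}_\sigma\|_p\le\tfrac12\max_{\sigma'}\|M^j_{\sigma'}\|_p+2\eta^2\mu_0S.$$
Also $\operatorname{tr}M^0_\sigma\le(\mu_0+1)\operatorname{tr}C$. By induction, every $M^j_\sigma$ and $\hat M^j_\sigma$ with $j\le\mu_0$ has $p$-norm at most
$$\Lambda=(\mu_0+1)\operatorname{tr}C+4\eta^2\mu_0S.$$

The range of $M^j_\sigma$ lies in the span of the columns of the matrices $P_{\{t\}}X$. This span has dimension at most $2^Ld\le4^L$. Hölder's inequality and $\mu_0=L^{1+o(1)}$ give
$$\operatorname{tr}M\le4(L+1)(\mu_0+1)\,4^{L/q}\Lambda\le L^{-5+o(1)}\Theta_q\Lambda.\tag{9}$$
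The hypothesis of (a) therefore forces $\Lambda\ge2(\mu_0+1)\operatorname{tr}C$. Consequently $0<\Lambda\le8\eta^2\mu_0S$.

Let $z\perp v$ with $\|z\|\le4/\sqrt{\mu_0}$. Since $\|Xz\|\le\|z\|$,
$$z^\top C_*z\le\Lambda\|z\|^2\le128\eta^2S\le S/4.$$
The triangle inequality for the seminorm of $C_*$ gives $\gamma(C_*)\ge S/4$. By (8), $\gamma(C^+)\ge S/(4L)$. Finally, (3) and (9) give
$$\operatorname{tr}C^+\le(L+1)(\mu_0+1)\operatorname{tr}M\le L^{-2+o(1)}\Theta_qS.$$
Hence $\kappa(C^+)\le\Theta_q$.

**Part (b).** Take the word from Lemma 2, with matrix $\Gamma$ as in (4). For the unit vector $y=P_{J_r}Xv/\sqrt{\mu(J_r)}$,
$$\Gamma^\top y=\Sigma_{J_0}\cdots\Sigma_{J_r}v\big/\sqrt{\mu(J_r)}.$$
Lemma 3 and $\mu(J_0)\ge\mu_0/4$ imply
$$\operatorname{tr}(\Gamma C\Gamma^\top)\ge y^\top\Gamma C\Gamma^\top y\ge(m/2)^{2r}\gamma(C).$$
All other terms of $M$ are positive semidefinite, so
$$\operatorname{tr}M\ge\left(\frac{(\eta m/2)^2}{4(4B)^8}\right)^{r}\gamma(C)=4^r\gamma(C)\ge4\Theta_q\operatorname{tr}C.\qquad∎$$

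## C Proof of Theorem 2

### C.1 Proof of Lemma 4

For each sequence $\omega$ of indices with increasing depths greater than $j$, let $V_{j,\omega}$ be the coefficient of the corresponding product in $\Psi$. This coefficient depends only on the matrices of depth at most $j$. Put $\xi_j=\sum_\omega\|V_{j,\omega}\|_F^2$, including the empty sequence. Then $\xi_0$ is deterministic, $\xi_h=\|\Psi\|_F^2$, and
$$V_{j,\omega}=V_{j-1,\omega}+\sum_{e\text{ of depth }j}V_{j-1,e\omega}Z_e.$$

Stacking over $\omega$ gives $\xi_j=\|V_0+V\mathbf Z\|_F^2$, where $\mathbf Z$ stacks the matrices of depth $j$. Condition on the smaller depths. Then $V_0$ and $V$ are fixed, and $\|V_0\|_F^2+\|V\|_F^2=\xi_{j-1}$. So $(\xi_j)$ is a martingale, and $\xi_0=\mathbb E\|\Psi\|_F^2$.

As a polynomial in the random signs, $\xi_j$ has a quadratic part with operator norm at most $\xi_{j-1}/w$ and Frobenius norm at most $\xi_{j-1}/\sqrt w$. Its linear coefficients have Euclidean norm at most $\xi_{j-1}/\sqrt w$. Fact 2 and Hoeffding's inequality give
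$$|\xi_j-\xi_{j-1}|\le\frac{\epsilon}{2h}\,\xi_{j-1}$$
except with probability $4\exp(-cw\epsilon^2/h^2)$. A union bound over $j$ finishes the proof. ∎

### C.2 Memory

When a row $x$ arrives, the corresponding row of $F^{j+1}_\sigma$ is $\eta x^\top A$ for a $d\times w$ matrix $A$ that changes only at block boundaries.

- For a write move, $A$ is the sum of $(X^\top P_I\hat F^j_\sigma)Z_{j+1,\sigma,I}$ over completed blocks. We store $A$ and the value of $X^\top P_I\hat F^j_\sigma$ for the open block.
- For a read move, $A=(X^\top P_{<I}\hat F^j_\sigma)Z_{j+1,\sigma,I}$ for the open block $I$. We store $A$ and the running sum $X^\top\hat F^j_\sigma$.

We also store each $WZ_{0,\sigma}$, the number $\|F\|_F^2$, and two matrices per level for $W^+$. Every $Z$ is used once and discarded. Each copy thus stores $d\cdot\mathrm{poly}(L)$ numbers.

The quantities $\eta$, $\sqrt\pi$, $w^{-1/2}$ and $\lambda^{-1/2}$ are dyadic rationals, and all rounds together have at most $L^2$ layers. Exact arithmetic therefore needs $\mathrm{poly}(L,\log n,b)$ bits per number. There are $O(\log T)$ copies, which gives the stated space bound.

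### C.3 The Correctly Scaled Copy

The integer matrix $\Sigma$ has a $2\times2$ principal minor that is at least $1$. By interlacing, $\lambda_1\lambda_2\ge1$, so $1/T\le\lambda_2\le T$. Some copy therefore has $\lambda_2\le\lambda<4\lambda_2$. From now on we use its scale, in which $\lambda_2\le1$ and $\lambda_1>R/4$. Set
$$\mu_1=\mu_0\lceil\log_2L\rceil,\qquad R_0=2304\,\mu_1.$$
Then $R\ge R_0$ implies $\lambda_1\ge576\mu_1$.

First fix the lengths of the rounds in advance. The matrices $Z$ are independent and centred, with $\mathbb EZZ^\top=\mathrm I$, so the cross terms in (5)–(6) have mean zero. If $\mathbb EWW^\top=C$, then $\mathbb EFF^\top=M$ and $\mathbb EW^+(W^+)^\top=C^+$. Initially $C=\mathrm I$.

Apply Lemma 4 with $h\le L^2$ and $\epsilon=L^{-8}$ to each $F$, each $W$, and each $u^\top W$ with
$$u=e_i/\sqrt{C_{ii}}\pm e_j/\sqrt{C_{jj}}.$$
Rows of $W$ with $C_{ii}=0$ vanish and can be ignored. There are $e^{O(L\log L)}$ possible lists of round lengths. With probability at least $1-1/d$, the estimates hold for all these lists simultaneously, and hence for the lengths that the algorithm chooses. We work on this event.

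Polarization gives $|(WW^\top-C)_{ij}|\le\epsilon\sqrt{C_{ii}C_{jj}}$. Therefore
$$\|WW^\top-C\|_F\le\epsilon\operatorname{tr}C.\tag{10}$$
Also, $\|F\|_F^2/\|W\|_F^2$ is within a factor $2$ of $\operatorname{tr}M/\operatorname{tr}C$.

We claim that this copy reaches step 4 with
$$\mu(\text{first }\tau\text{ rows})\le\mu_1,\qquad \alpha:=\|U^\top v\|\ge2/\sqrt{\mu_0}.\tag{11}$$

Initially $\kappa(\mathrm I)=d\le\Theta_1$. Suppose a round starts with $\kappa(C)\le\Theta_{q/2}$ and is not interrupted by step 3. By Theorem 1(b), it ends no later than the first tick at which its mass reaches $\mu_0-3$. Its mass is then at most $\mu_0$, and Theorem 1(a) gives $\kappa(C^+)\le\Theta_q$. An interrupted round also consumes mass at most $\mu_0$. Since the stream has mass $\lambda_1>\mu_1$, induction proves the first bound in (11).

If step 3 occurs, then $\|Qx\|^2\le1$ and $\|x\|^2>2$, so $\alpha^2\ge1/2$.

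Otherwise the final $C$ has $\kappa(C)\le4L^7$. For every $z$ allowed in Definition 2, inequality (10) gives
$$\|W^\top(v+z)\|^2\ge\gamma(C)-2\epsilon\operatorname{tr}C>0.$$
If $\alpha<1$, the vector $(\mathrm I-UU^\top)v/(1-\alpha^2)$ is annihilated by $W^\top$. It has the form $v+z$ with $z\perp v$ and $\|z\|^2=\alpha^2/(1-\alpha^2)$. Hence $\alpha^2/(1-\alpha^2)>16/\mu_0$, which completes the proof of (11).

### C.4 The Output

Consider any copy whose first $\tau$ rows have mass at most $\mu_1$, and write $\alpha=\|U^\top v\|$ for its overlap. Since $Q\Sigma v=0$,
$$\|Q\Sigma_{>\tau}v\|=\|Q\Sigma_{\le\tau}v\|\le\sqrt{\mu_1}.$$
Let $u$ be a unit vector in the range of $U$ with $\langle u,v\rangle=\alpha$. Then
$$\|QY\|\le\alpha\sqrt{\mu_1}+1,\qquad \|Y\|\ge\|\Sigma_{>\tau}u\|\ge(\lambda_1-\mu_1)\alpha-\sqrt{\mu_1}.\tag{12}$$

For the correctly scaled copy, (11) and (12) give
$$\|\Sigma_{>\tau}u\|\ge\lambda_1\alpha/2,\qquad u^\top\Sigma_{>\tau}u\le\lambda_1\alpha^2+1\le2\lambda_1\alpha^2.$$
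Hence $\hat\lambda\ge\lambda_1/8$. We always have $\hat\lambda\le\lambda_1$, so this copy passes the test in step 7.

The selected copy has no larger $\tau$, so it also satisfies (12). Moreover, it has
$$\|Y\|\ge\frac{\lambda_1}{8\sqrt{\mu_0}}\ge\sqrt{\mu_1}.$$
By (12), its overlap is at most $4\|Y\|/\lambda_1$. Therefore
$$\|Q\hat v\|\le\frac{\|QY\|}{\|Y\|}\le\frac{4\sqrt{\mu_1}+8\sqrt{\mu_0}}{\lambda_1}\le\frac{48\sqrt{\mu_1}}{R}=\frac{\sqrt{R_0}}R.\qquad∎$$

## D Proof of Theorem 3

### D.1 Proof of Lemma 5

Given $V$, draw $u_1,\dots,u_t$ independently from $\nu_V$. Then $\mathbb E\nu_V(A)^t$ is the probability that all these points lie in $A$. Put $\theta=a/(2d)$. The first point lies in $A$ with probability $\nu(A)\le\nu(A)^\theta$.

Condition on $u_1,\dots,u_i$, where $1\le i<t$, and let $E$ be their span. Then $V$ is uniform among the $a$-dimensional subspaces containing $E$. The law of $u_{i+1}$ and the measure $\nu$ are both invariant under $O(E)\times O(E^\perp)$. The variable $y=\operatorname{dist}(u,E)^2$ has distribution
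$$\mathrm{Beta}\big(\tfrac{a-i}2,\tfrac i2\big)\ \text{ under the first law},\qquad \mathrm{Beta}\big(\tfrac{d-i}2,\tfrac i2\big)\ \text{ under }\nu.$$
So the conditional density of $u_{i+1}$ with respect to $\nu$ is proportional to $y^{-(d-a)/2}$. Its normalizing integral is at least $1$, so the density is at most $y^{-(d-a)/2}$.

We have $(d-a)/(1-\theta)\le d-a/2$. By Hölder's inequality, the conditional probability that $u_{i+1}\in A$ is at most $\nu(A)^\theta$ times
$$\int y^{-(d-a/2)/2}\,d\nu=\frac{\Gamma(a/4-i/2)}{\Gamma(a/4)}\cdot\frac{\Gamma(d/2)}{\Gamma(d/2-i/2)}\le\Big(\frac{8d}a\Big)^{i/2}.$$
Here $\Gamma$ is the gamma function. The last step uses $a/4-i/2-1\ge a/16$ and $\ln(x-1)\le(\ln\Gamma)'(x)\le\ln x$ for $x>1$. Multiplying over $i$ proves the lemma. ∎

### D.2 The Hard Stream

Put $k=\lceil100R\rceil$ and $a=\lfloor d/k\rfloor$. Draw $v\sim\nu$. Given $v$, draw independent uniform $a$-dimensional subspaces $V_1,\dots,V_k$ containing $v$. Part $j$ of the stream lists the $d$ columns of the orthogonal projection $\Pi_j$ onto $V_j$. Then $\Sigma=\sum_j\Pi_j$ has top eigenvector $v$ and $\lambda_1=k$.

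On $v^\perp$, the matrix $\Pi_j$ projects onto the column span of a standard Gaussian matrix $G_j$ of size $(d-1)\times(a-1)$, independently for each $j$. By Fact 3, with probability $1-o(1)$, each $G_j$ has least singular value at least $\sqrt d/2$, and $\|[G_1,\dots,G_k]\|\le3\sqrt d$. On this event,
$$\lambda_2\le\frac4d\Big\|\sum_jG_jG_j^\top\Big\|\le36.$$

To obtain integer rows, multiply by $d^4$ and round. After rescaling, this changes $\Sigma$ by $o(1)$ in norm. With probability $1-o(1)$, the rounded stream has ratio at least $R$ and top eigenvector within $o(1)$ of $\pm v$. Its $j$th part still depends only on $V_j$.

### D.3 Backward Induction on the Memory

Suppose the algorithm uses $s$ bits. By averaging, we can fix its coins so that $\langle\hat v,v\rangle^2\ge0.009$ with probability at least $0.4$ over the stream. Let $S_j=\phi_j(S_{j-1},V_j)$ be its state after part $j$. Put
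$$\theta=\frac a{2d}\ge\frac1{4k},\qquad \Delta=\frac{s\ln2}t+\frac t4\ln(16k)+\ln(10k),$$
where the integer $1\le t\le a/4$ is chosen below. Define $\ell_k=d/300$ and $\ell_{j-1}=\theta\ell_j-\Delta$.

We construct subsets $A_{j,S}$ of the sphere, one for each state $S$, such that $\nu(A_{j,S})\le e^{-\ell_j}$ and
$$\mathbb P(v\in A_{j,S_j})\le\frac1{10k}+\mathbb P(v\in A_{j-1,S_{j-1}}).\tag{13}$$

Start with $A_{k,S}=\{u:\langle u,\hat v(S)\rangle^2\ge0.009\}$. Its measure is at most $e^{-\ell_k}$ by Fact 4. Given the sets at time $j$, define
$$f_S(u)=\mathbb P\big(u\in A_{j,\phi_j(S,V)}\big),$$
where $V$ is uniform among the $a$-dimensional subspaces containing $u$.

We can generate the pair $(u,V)$ by drawing $V$ uniformly and then drawing $u\sim\nu_V$. There are at most $2^s$ states, so Lemma 5 gives
$$\int f_S\,d\nu\le\mathbb E\max_{S'}\nu_V(A_{j,S'})\le\Big(\sum_{S'}\mathbb E\,\nu_V(A_{j,S'})^t\Big)^{1/t}\le2^{s/t}(16k)^{t/4}e^{-\theta\ell_j}.$$
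Set $A_{j-1,S}=\{u:f_S(u)>1/(10k)\}$. Markov's inequality gives $\nu(A_{j-1,S})\le e^{-\ell_{j-1}}$. Given $v$, the subspace $V_j$ is independent of $S_{j-1}$. Hence $\mathbb P(v\in A_{j,S_j})=\mathbb Ef_{S_{j-1}}(v)$, which proves (13).

The state $S_0$ is fixed, so summing (13) gives $0.4\le0.1+e^{-\ell_0}$. Thus $\ell_0\le2$. Put $\omega=\theta^kd$. Since $\ell_0\ge\omega/300-2\Delta$,
$$\frac\omega{300}\le2+\frac{2s\ln2}t+\frac t2\ln(16k)+2\ln(10k).\tag{14}$$

If the constant $c$ is small enough, then $\omega\ge(4k)^{-k}d\ge\sqrt d$. Choose $t=\lfloor\omega/(300\ln(16k))\rfloor$, which lies in $[1,a/4]$. For large $d$, inequality (14) gives
$$s\ge\frac{t\,\omega}{2000}=\Omega\!\left(\frac{d^2(4k)^{-2k}}{\ln k}\right).$$
This is at least $d^2R^{-c'R}$ for a sufficiently large absolute constant $c'$. ∎

## E Standard Results Used

**Fact 1 (Triangular truncation; Gohberg and Krein, 1970, Chapter III).** There is an absolute constant $c_0$ such that $\|\mathrm{Low}(A)\|_r\le c_0r\|A\|_r$ for all $2\le r<\infty$, all square matrices $A$, and all partitions into consecutive blocks. We take $c_0\ge4$ to be a power of two.

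The block version follows by applying the ordinary triangular truncation to $A-\mathrm{Diag}(A)$, since $\mathrm{Diag}$ contracts every Schatten norm.

**Fact 2 (Hanson–Wright; Rudelson and Vershynin, 2013).** For a vector $\zeta$ of independent uniform signs and an absolute constant $c>0$,
$$\mathbb P\big(|\zeta^\top A\zeta-\operatorname{tr}A|>u\big)\le2\exp\!\big(-c\min\{u^2/\|A\|_F^2,\ u/\|A\|\}\big).$$

**Fact 3 (Davidson and Szarek, 2001).** For $N\ge N'$, with probability at least $1-2e^{-u^2/2}$, all singular values of a standard Gaussian $N\times N'$ matrix lie within $\sqrt{N'}+u$ of $\sqrt N$.

**Fact 4 (Spherical caps; Ball, 1997).** For a unit vector $y\in\mathbb R^d$ and $0<\epsilon<1$,
$$\nu\{u:\langle u,y\rangle^2\ge\epsilon\}\le2e^{-\epsilon d/2}.$$
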